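# Feasibility Thresholds and Wasserstein Radii for Multivariate Second-Order Stochastic Dominance with Bounded Support

Claude

*Autonomous unpublished manuscript*

Peng and Delage evaluate a decision out of sample by its Wasserstein distance from second-order stochastic dominance (SSD) over a reference. They accept it if this distance is, on average, no larger than that of an independent copy of the reference. We justify this rule in finite samples and determine the size of its threshold for $n$ i.i.d. observations, in every dimension $d$ and for every finite Wasserstein order $r\ge1$. In the worst case over distributions on the unit ball, the threshold is $n^{-2/\max(4,d,2r)}$ times an explicit power of $\log n$. Our bounds match up to constants depending on $d$ and $r$, except when $r=2$ and $d\in\{3,4\}$, where they match up to $(\log\log n)^3$. Whenever $\max(d,2r)\ge4$, the exponent is twice that of the Wasserstein distance itself. The same rate is the radius needed for a Wasserstein ball, taken on an enlarged support, to bound all convex losses simultaneously. The main new tool is a combination of optimal transport and Legendre duality that reduces convex functions on an arbitrary sample to smooth functions under Lebesgue measure.

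*Key words*: multivariate stochastic dominance, convex order, Wasserstein ambiguity set, out-of-sample feasibility, weak optimal transport, optimal matching

## 1. Introduction

An SSD constraint requires every risk-averse expected utility maximizer to prefer a controlled outcome to a reference (Dentcheva and Ruszczyński 2003). A typical model is

$$\underset{\boldsymbol x\in\mathcal X}{\text{minimize}}\ \boldsymbol c^\top\boldsymbol x\quad\text{subject to}\quad f(\boldsymbol x,\xi)\succeq_{(2)}f_0(\xi).\tag{1}$$

The outcomes may be vectors, such as the revenues that an allocation generates in several regions.

For scalar outcomes and a sampled distribution, Peng and Delage (2024) impose the constraint throughout a Wasserstein ball. Their finite-sample guarantee needs the ball to contain the true law, which takes a radius of order $n^{-1/d}$ when $\xi$ has dimension $d>2$. In their experiments, near-perfect out-of-sample feasibility leaves almost no gain over the reference. They therefore introduce an *acceptable threshold*: the infeasibility displayed by an independent copy of the reference. They do not quantify this threshold theoretically, and they leave multivariate constraints for future work.

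The radius and the threshold turn out to depend on one question. How far must a sample be moved before it dominates an independent sample from the same law? We answer it for boundedly supported laws. Our contributions are as follows.

- **The meaning of the threshold.** With independent samples, every feasible decision is acceptable at every sample size. Conversely, every acceptable decision is within the threshold of true feasibility (Proposition 1).

- **The size of the threshold.** Let $r_d=\max(2,d/2)$. Theorem 1 gives the following worst-case orders on the unit ball. In the two cases $r=2$, $d\in\{3,4\}$, our upper bound has an extra factor $(\log\log n)^3$.

| | $1\le r<r_d$ | $r=r_d$ | $r_d<r<\infty$ |
|---|---|---|---|
| $d\le3$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/r}$ |
| $d=4$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{3/4}$ | $n^{-1/r}$ |
| $d\ge5$ | $n^{-2/d}$ | $n^{-2/d}(\log n)^{1/d}$ | $n^{-1/r}$ |

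- **The size of the radius.** On a support enlarged by a factor of three, a ball with this radius bounds every convex loss with high probability. No smaller order suffices, outside the two exceptional cases (Theorem 2). This yields exact out-of-sample dominance for a multivariate version of the decomposable model of Peng and Delage with concave performance functions. When $\max(d,2r)\ge4$, the sample size needed for a given radius is, up to logarithms and constants, the square root of the classical one.

Section 2 discusses earlier work and Section 3 introduces the distances. Sections 4, 5 and 6 present the three contributions, and Section 7 concludes. Appendix A contains the proofs. Appendix B states the published results that they use, labeled (B1)–(B8).

**Notation:** We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^d$, and $z^+$ for the componentwise positive part. The order $r\in[1,\infty)$ has conjugate exponent $s$, and $W_r$ is the type-$r$ Wasserstein distance. The empirical measure of $n$ i.i.d. draws from $P$ is $\hat P$, and $\hat P'$ is an independent copy of it. We write $\mu(g)$ for an integral and $f_\#\mu$ for an image measure. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $r$ and, where present, $q$. We assume that $n$ exceeds such a constant. *Entropy at precision $\tau$* means the logarithm of the covering number at radius $\tau$.

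## 2. Literature Review

Wasserstein-robust scalar SSD constraints are studied by Mei et al. (2022) and Peng and Delage (2024). Dentcheva and Yi (2025) relax dominance constraints by optimal transport. Other transport-based relaxations appear in Rioux et al. (2024), Light (2026), and Müller and Wiesel (2026).

The distance to convex order is the barycentric transport cost of Gozlan et al. (2017). Alfonsi et al. (2020) and Gozlan and Juillet (2020) identify it with a Wasserstein projection, and Kim et al. (2024) use its quadratic version as a test statistic. The sampling bounds of Alfonsi et al. and Kim et al. pass through $W_r(\hat P,P)$. The worst-case order of that quantity is $n^{-1/\max(d,2r)}$, up to a logarithm (Fournier and Guillin 2015). It also sets the radius in Mohajerin Esfahani and Kuhn (2018). Smaller radii are known for loss classes of controlled complexity (Gao 2023), but multivariate SSD involves all increasing concave utilities.

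For $r=1$, the distance is a supremum over Lipschitz convex functions. The entropy bound of Bronshtein (1976) then gives the upper bounds in our table for $d\ne4$, and $n^{-1/2}\log n$ for $d=4$. This calculation is known; see Chizat et al. (2020) and Domingo-Enrich et al. (2023). To our knowledge, the doubled exponent for multivariate distances of order $r>1$, the sharp logarithm in dimension four, and the logarithms on the critical line $r=r_d$ are new.

The four-dimensional result is a second-order counterpart of the planar matching theorem of Ajtai et al. (1984). Several of our techniques have precedents:

- The use of an ellipsoid follows Talagrand's (2014) proof of that theorem.
- Smoothing a convex set by adding its normals goes back to Dudley (1974) and Bronshtein (1976).
- Delalande and Mérigot (2023) compare convex potentials with their conjugates in integral norms.
- Our lower bounds borrow heat smoothing from Ambrosio et al. (2019) and Bobkov and Ledoux (2021). They use thin curved layers, as do the entropy estimates of Gao and Wellner (2017).

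## 3. Preliminaries

For laws on $\mathbb R^d$, write $\mu\succeq_{(2)}\nu$ if $\mu(u)\ge\nu(u)$ for every nondecreasing concave $u$. Write $\mu\le_{cx}\nu$ if $\mu(\varphi)\le\nu(\varphi)$ for every convex $\varphi$.

**Definition 1.** For boundedly supported $\mu$ and $\nu$, let

$$D_r(\mu;\nu)=\inf_{\eta\succeq_{(2)}\nu}W_r(\mu,\eta),\qquad C_r(\mu;\nu)=\inf_{\eta\le_{cx}\nu}W_r(\mu,\eta).$$

The *acceptable threshold* of a reference law $P$ is

$$T_r(P,n)=\big(\mathbb E\,D_r(\hat P';\hat P)^r\big)^{1/r}.$$

For $d=1$, $D_r$ is the distance in Definition 5 of Peng and Delage (2024), and $T_1$ is their threshold for the mean distance. The following facts are standard.

**Lemma 1.**

*(a) With infima over couplings of $X\sim\mu$ and $Y\sim\nu$,*
$$D_r(\mu;\nu)=\inf\|(\mathbb E[Y|X]-X)^+\|_{L^r},\qquad C_r(\mu;\nu)=\inf\|\mathbb E[Y|X]-X\|_{L^r}.$$

*(b) We have $D_r\le C_r\le W_r$, and both $D_r$ and $C_r$ satisfy the triangle inequality.*

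*(c) For the empirical measures of $x_1,\dots,x_n$ and $y_1,\dots,y_n$,*
$$D_r^r=\min_\pi\frac1n\sum_i\Big|\Big(\sum_j\pi_{ij}y_j-x_i\Big)^+\Big|^r,$$
*where $\pi$ ranges over doubly stochastic matrices. For $C_r^r$, omit the positive part.*

*(d) For random empirical measures, $D_r(\mathbb E\mu;\mathbb E\nu)^r\le\mathbb E\,D_r(\mu;\nu)^r$. The same holds for $C_r$.*

*(e) If $f$ is $L$-Lipschitz with concave components, then $D_r(f_\#\mu;f_\#\nu)\le L\,C_r(\mu;\nu)$.*

## 4. A Finite-Sample Motivation for the Acceptable Threshold

Let $\mu$ and $\nu$ be the laws of the controlled and reference outcomes. Set
$$S=\big(\mathbb E\,D_r(\hat\mu;\hat\nu)^r\big)^{1/r},$$
and call the decision *acceptable* if $S\le T_r(\nu,n)$.

**Proposition 1.** *Let $\mu$ and $\nu$ have bounded support.*

*(a) If $\mu\succeq_{(2)}\nu$ and the two samples are independent, then $S\le T_r(\nu,n)$.*

*(b) If $\mu\succeq_{(2)}\nu$, then $S\le2T_r(\nu,n)$ under any dependence between the samples.*

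*(c) Under any such dependence, acceptability implies $D_r(\mu;\nu)\le T_r(\nu,n)$.*

Thus a copy of the reference is the least favorable feasible outcome under independent sampling. The threshold also bounds the true infeasibility that the rule can overlook.

## 5. The Size of the Threshold

### 5.1. Main Result

Define

$$\omega_d(n)=\begin{cases}n^{-1/2}&d\le3,\\(\log n/n)^{1/2}&d=4,\\n^{-2/d}&d\ge5,\end{cases}\qquad
\rho(n)=\begin{cases}\omega_d(n)&r<r_d,\\(\log n)^{1/d}\omega_d(n)&r=r_d,\ d\ge4,\\n^{-1/r}&\text{otherwise.}\end{cases}$$

Call $(d,r)$ *exceptional* if it is $(3,2)$ or $(4,2)$. Put $\bar\rho(n)=\rho(n)(\log\log n)^3$ for these two pairs, and $\bar\rho(n)=\rho(n)$ for all others.

**Theorem 1.** *For every $d\ge1$ and $r\in[1,\infty)$,*
$$\rho(n)\ \lesssim\ \sup_{P(B)=1}T_r(P,n)\ \lesssim\ \bar\rho(n).$$
*Moreover, let $P$ be any law on $B$, and let $C$ denote $C_r(\hat P';\hat P)$, $C_r(P;\hat P)$ or $C_r(\hat P;P)$. Then*
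$$\|C\|_{L^m}\lesssim\bar\rho(n)+\sqrt m\,n^{-1/\max(2,r)}\qquad\text{for all }m\ge r.\tag{2}$$

No density or connectedness of the support is assumed.

### 5.2. Upper Bound via Convex Test Functions

We first convert the distance into a gap for a convex function whose slopes are controlled on both samples.

**Lemma 2.** *Let $r>1$, and let $\mu,\nu$ be the empirical measures of $(x_i)_{i\le n}$ and $(y_i)_{i\le n}$. There is a finite convex function $\psi$ with subgradients $p_i$ at $x_i$ and $p_i'$ at $y_i$ such that*
$$\sum_i(|p_i|^s+|p_i'|^s)\le2n\qquad\text{and}\qquad C_r(\mu;\nu)\le r\,(\mu(\psi)-\nu(\psi)).$$

Entropy alone loses a factor $\sqrt{\log n}$ in dimension four. The ellipsoid method could recover it for functions with square-integrable second derivatives. Convex functions need not have them, and the sample may lie on their kinks. The next lemma removes both obstacles. Let $\mathcal L$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$ with $|\varphi(0)|\le1$.

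**Lemma 3 (Reduction to Lebesgue measure).** *Given $x_1,\dots,x_n\in B$, there is a map $\varphi\mapsto e_\varphi$ on $\mathcal L$ with the following properties. Each $e_\varphi$ satisfies $|e_\varphi(0)|\le4$ and has a 1-Lipschitz gradient with values in $B$. For all $\varphi,\varphi'\in\mathcal L$ and $q\in[1,\infty)$,*
$$\frac1n\sum_i|\varphi(x_i)-\varphi'(x_i)|^q\le\frac1{\operatorname{vol}B}\int_{3B}|e_\varphi-e_{\varphi'}|^q .$$

We then split a convex function into layers according to its slope. Steep layers affect few sample points, which leads to the central estimate. Here $\sigma_1,\dots,\sigma_n$ are independent uniform signs.

**Proposition 2.** *Let $r>1$ and $x_1,\dots,x_n\in B$. Let $\mathcal C$ be the set of finite convex functions $\psi$ with $\min_B\psi=0$ that have subgradients $p_i$ at $x_i$ satisfying $\sum_i|p_i|^s\le2n$. Then*
$$\mathbb E\sup_{\psi\in\mathcal C}\frac1n\sum_i\sigma_i\psi(x_i)\lesssim\bar\rho(n).$$

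### 5.3. Lower Bound

**Proposition 3.** *There is a law $P$ on $B$, depending on $d$, $r$ and $n$, such that*
$$\|D_r(\mu;\hat P)\|_{L^r}\gtrsim\rho(n)$$
*for both $\mu=P$ and $\mu=\hat P'$.*

A uniform law works for $r<r_d$, and a rare atom gives the rate $n^{-1/r}$. The critical case $r=d/2$ with $d\ge4$ uses about $\log n$ thin curved layers of geometrically decreasing mass.

## 6. Guarantees for Data-Driven Optimization

Fix a compact convex set $\Xi\supseteq3B$. Let $\mathcal P(\epsilon)$ consist of the laws $Q$ on $\Xi$ with $W_r(Q,\hat P)\le\epsilon$. For a sufficiently large constant $c=c(d,r)$, define
$$\epsilon_n(\beta)=c\Big(\bar\rho(n)+n^{-1/\max(2,r)}\sqrt{\log(1/\beta)}\Big).$$

**Theorem 2 (Radius for convex losses).**

*(a) Let $P(B)=1$ and $\beta\in(0,1)$. With probability at least $1-\beta$, the set $\mathcal P(\epsilon_n(\beta))$ contains laws $Q^-$ and $Q^+$ with $Q^-\le_{cx}P\le_{cx}Q^+$. On this event,*
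$$P(\varphi)\le\sup_{Q\in\mathcal P(\epsilon_n(\beta))}Q(\varphi)\qquad\text{for every convex }\varphi:\mathbb R^d\to\mathbb R.\tag{3}$$

*(b) If $(d,r)$ is not exceptional, there are $c',\beta_0>0$, depending only on $d$ and $r$, with the following property. For some $P$ on $B$, statement (3) with radius $c'\rho(n)$ fails with probability at least $\beta_0$.*

The ball need not contain the true law. It only has to contain one law on each side of it in the convex order.

**Corollary 1.** *Let $f(\boldsymbol x,\cdot)$, for $\boldsymbol x\in\mathcal X$, and $f_0$ be vector-valued maps on $\mathbb R^d$ with concave components.*

*(a) Let $P$ and $P_0$ be laws on $B$. From an i.i.d. sample of each, form the balls $\mathcal P$ and $\mathcal P_0$ of Theorem 2(a) at level $\beta/2$. With probability at least $1-\beta$, every $\boldsymbol x$ satisfying*
$$f(\boldsymbol x,\cdot)_\#Q\succeq_{(2)}(f_0)_\#Q_0\qquad\forall Q\in\mathcal P,\ Q_0\in\mathcal P_0$$
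*also satisfies $f(\boldsymbol x,\cdot)_\#P\succeq_{(2)}(f_0)_\#P_0$.*

*(b) Let $\xi\sim P$ take values in $B$, let all the maps be $L$-Lipschitz, and put $\delta=2L\epsilon_n(\beta)$. With probability at least $1-\beta$, the constraint*
$$D_r\big(f(\boldsymbol x,\cdot)_\#\hat P;(f_0)_\#\hat P\big)\le\delta\tag{4}$$
*admits every feasible point of (1), and every point that it admits has true distance at most $2\delta$ from dominance.*

Part (a) concerns the decomposable model in Section 7 of Peng and Delage (2024), extended to vector outcomes. We make no corresponding claim for their single-ball model. By Lemma 1(c), constraint (4) gives a finite convex program in $(\boldsymbol x,\pi)$ whenever $\mathcal X$ is convex and $f$ is concave in $\boldsymbol x$.

**Remark 1.** Lemma 1(a) and (2) give $\mathbb E\sup_{\varphi\in\mathcal L}|\hat P(\varphi)-P(\varphi)|\lesssim\sqrt{\log n/n}$ for every law on $B\subset\mathbb R^4$. For laws on $B$, the dual potentials of quadratic transport can be taken to be $|x|^2-2\varphi(x)$ with $\varphi\in\mathcal L$, up to constants. Hence
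$$\mathbb E|W_2^2(\hat\mu,\hat\nu)-W_2^2(\mu,\nu)|\lesssim\sqrt{\log n/n}$$
in dimension four. This improves the bound $n^{-1/2}\log n$ of Chizat et al. (2020).

## 7. Concluding Remarks

For bounded i.i.d. data, one rate governs both the acceptable threshold and the radius needed to protect all convex losses. Its exponent is twice the Wasserstein exponent once $\max(d,2r)\ge4$, and its critical dimension for $r=1$ is four.

We have not closed the iterated-logarithm gap for $r=2$ in dimensions three and four. The dependence of the constants on $d$, and the extension to unbounded or dependent data, also remain open.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

We treat $D_r$; omitting positive parts gives the arguments for $C_r$. The map $z\mapsto|z^+|$ is sublinear and nondecreasing.

For any coupling, the law of $X+(\mathbb E[Y|X]-X)^+$ dominates $\nu$, by Jensen's inequality. Conversely, let $Z\sim\eta\succeq_{(2)}\nu$ be coupled with $X$. By (B1), form a Markov chain $X,Z,Y$ with $\mathbb E[Y|Z]\le Z$. Then $\mathbb E[Y|X]-X\le\mathbb E[Z-X|X]$. This proves (a).

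The inequalities in (b) follow from (a). For the triangle inequality, glue two couplings into a Markov chain $X,Y,Z$ and use
$$\mathbb E[Z|X]-X=\mathbb E\big[\mathbb E[Z|Y]-Y\,\big|\,X\big]+(\mathbb E[Y|X]-X).$$

Conditioning on more information than $X$ can only increase the cost in (a). Taking this information to be the index of the sample point gives (c). For (d), draw the two measures and then draw $(X,Y)$ from an optimal matrix. For (e), also use $\mathbb E[f(Y)|X]\le f(\mathbb E[Y|X])$. □

### A.2. Proof of Proposition 1

For (a), use (B1) to generate i.i.d. pairs $(X_i,Y_i')$, independent of the reference sample, with laws $\mu,\nu$ and $\mathbb E[Y_i'|X_i]\le X_i$. By Lemma 1(c), $D_r^r$ is convex and nonincreasing in the locations of the first sample. Apply Jensen's inequality conditionally on the $X_i$ and the reference sample.

For (b), write $D_r(\hat\mu;\hat\nu)\le D_r(\hat\mu;\nu)+D_r(\nu;\hat\nu)$. By Lemma 1(d) and part (a), each term has $L^r$ norm at most $T_r(\nu,n)$. Part (c) is Lemma 1(d). □

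### A.3. Proof of Lemma 2

This is a finite version of the duality of Gozlan et al. (2017), with slope bounds added. Assume $C=C_r(\mu;\nu)>0$, since otherwise $\psi=0$ works. Take an optimal matrix $\pi$, and put
$$z_i=\sum_j\pi_{ij}y_j,\qquad p_i=|x_i-z_i|^{r-2}(x_i-z_i),$$
with $p_i=0$ if $x_i=z_i$. Then $\sum|p_i|^s=nC^r$.

First-order optimality shows that $\pi$ maximizes $\sum\pi_{ij}\,p_i\cdot y_j$. Linear programming duality gives numbers with $a_i+b_j\ge p_i\cdot y_j$, and equality when $\pi_{ij}>0$. Let $\varphi(z)=\max_i(p_i\cdot z-a_i)$. Its $i$th piece is active at every $y_j$ with $\pi_{ij}>0$, and hence at $z_i$. Therefore
$$p_i\in\partial\varphi(z_i),\qquad\sum_i\varphi(z_i)=\sum_j\varphi(y_j).$$

Let $\psi(x)=\min_z\{\varphi(z)+|x-z|^r/r\}$, so that $\psi\le\varphi$. A point $z$ attains this minimum exactly when $|x-z|^{r-2}(x-z)\in\partial\varphi(z)$, and that vector then belongs to $\partial\psi(x)$. Thus $p_i\in\partial\psi(x_i)$ and
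$$\mu(\psi)-\nu(\psi)\ge C^r/r.$$

Let $w_j$ be the minimizer for $y_j$, with associated subgradient $p_j'$. If $\pi_{ij}>0$, monotonicity of $\partial\varphi$ gives $(p_i-p_j')\cdot(y_j-w_j)\ge0$, so $|p_j'|\le|p_i|$. Hence $\sum|p_j'|^s\le nC^r$. Divide $\psi$ by $C^{r-1}$. □

### A.4. Proof of Lemma 3

Merge equal points, and let $m_i$ be the resulting empirical masses. By (B2), there are numbers $c_i$ such that
$$V_i=\{y\in B:x_i\cdot y-c_i=\max_j(x_j\cdot y-c_j)\}$$
has volume $m_i\operatorname{vol}B$. The function
$$\chi(x)=\max_{y\in B}\big\{x\cdot y-\max_j(x_j\cdot y-c_j)\big\}$$
is convex and 1-Lipschitz, and $V_i\subseteq\partial\chi(x_i)$. Subtract a constant so that $\chi(0)=0$. Define
$$\Psi_\varphi=\varphi+\chi+\tfrac12|\cdot|^2,\qquad e_\varphi(y)=\max_{x\in B}\{x\cdot y-\Psi_\varphi(x)\}.$$
Strong convexity makes the maximizer unique and 1-Lipschitz in $y$. This maximizer is $\nabla e_\varphi(y)$. Also $|e_\varphi(0)|\le4$.

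Choose $p_i\in\partial\varphi(x_i)$. The translate $V_i+p_i+x_i$ lies in $3B\cap\partial\Psi_\varphi(x_i)$. On it, $\nabla e_\varphi=x_i$, so these translates are disjoint. For $y$ in the $i$th translate,
$$e_{\varphi'}(y)-e_\varphi(y)\ge\Psi_\varphi(x_i)-\Psi_{\varphi'}(x_i)=\varphi(x_i)-\varphi'(x_i).$$
It follows that
$$\operatorname{vol}B\sum_im_i\big((\varphi-\varphi')^+(x_i)\big)^q\le\int_{3B}\big((e_{\varphi'}-e_\varphi)^+\big)^q.$$
Exchange $\varphi$ and $\varphi'$, and add the two inequalities. □

### A.5. Proof of Proposition 2

Identify a function with its values at $x_1,\dots,x_n$. Write
$$\|f\|_q=\Big(\frac1n\sum_i|f(x_i)|^q\Big)^{1/q},\qquad Z(\mathcal S)=\sup_{f\in\mathcal S}\sum_i\sigma_if(x_i).$$
Let $\mathcal S_k$ consist of the differences of two members of $\mathcal L$ that are nonzero at no more than $k$ of the $n$ points. Put $Z_k=Z(\mathcal S_k)$.

**Step 1: chaining for sparse functions.** Let $0\in\mathcal S\subseteq\mathcal S_k$. A difference $v$ of two members has at most $2k$ nonzero entries. For $q\in[2,\infty]$, Hölder's inequality gives
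$$|v|\le\sqrt{2k}\,(n/k)^{1/q}\|v\|_q,\qquad\sum_i|v_i|\le\sqrt{2k}\,|v|.$$
Apply (B3) with representatives chosen inside $\mathcal S$, and bound the last remainder by its $\ell^1$ norm. If $H$ is the entropy of $\mathcal S$ in $\|\cdot\|_\infty$, then for $0<\tau_0\le1$,
$$\mathbb EZ(\mathcal S)\lesssim k\tau_0+\sqrt k\int_{\tau_0}^{8}\sqrt{H(\tau)}\,d\tau.\tag{5}$$
Similarly, take admissible partitions as in (B3), and let $\Delta_j(f)$ be the $\|\cdot\|_q$-diameter of the cell of $f$ at level $j$. Then
$$\mathbb EZ(\mathcal S)\lesssim\sqrt k\,(n/k)^{1/q}\sup_f\sum_{j\le\lceil\log_2k\rceil}2^{j/2}\Delta_j(f).\tag{6}$$

By (B4), $H(\tau)\lesssim\tau^{-d/2}$. Take $\tau_0=k^{-2/d}$ in (5), and use the concentration bound in (B3). This gives
$$\frac{\|Z_k\|_{L^r}}k\lesssim\begin{cases}k^{-1/r_d}&d\ne4,\\k^{-1/2}\log(ek)&d=4.\end{cases}\tag{7}$$

For $d=4$ we need a second estimate. Assign to each $f=\varphi-\varphi'\in\mathcal S_k$ one pair $(e_\varphi,e_{\varphi'})$. These pairs lie in a fixed ball of the Hilbert space $W^{2,2}([-3,3]^4)^2$. For finite $q$, this ball has $L^q$ entropy $O(\tau^{-2})$, by (B4). Pull back the partitions in (B5). Lemma 3 gives $\sup_f\sum_j2^j\Delta_j(f)^2\lesssim1$. Cauchy–Schwarz in (6), followed by concentration, yields
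$$\frac{\|Z_k\|_{L^r}}k\lesssim(n/k)^{1/q}\sqrt{\frac{\log n}k}\qquad(d=4,\ 2\le q<\infty).\tag{8}$$

**Step 2: layers, and the case $r\ne r_d$.** For $\psi\in\mathcal C$ and $L=1,2,4,\dots$, set
$$F(y)=\max_{x\in B}\{x\cdot y-\psi(x)\},\qquad\psi_L(x)=\max_{|y|\le L}\{x\cdot y-F(y)\}.$$
The function $F$ is convex and 1-Lipschitz, with $F(0)=0$. Moreover, $\psi_L/L\in\mathcal L$ and $\psi_L\le\psi$ on $B$, with equality at $x_i$ if $|p_i|\le L$. At the sample points, therefore,
$$\psi=\psi_1+\sum_L2Lf_L,\qquad f_L=\frac{\psi_{2L}-\psi_L}{2L}.$$

The function $f_L$ is nonzero at no more than $N_L=\#\{i:|p_i|>L\}$ points. Discard the layers with $N_L=0$, leaving $O(\log n)$ layers. Round $N_L$ up to a number $k_L$ of the form $\min(2^j,n)$. All sums over $k$ below range over such numbers. We have $f_L\in\mathcal S_{k_L}$ and
$$\sum_LL^sk_L\lesssim\sum_i|p_i|^s\lesssim n.\tag{9}$$

Let $\Lambda_k=\sum_{L:k_L=k}L$. This sum is at most twice its largest term, so $\sum_kk\Lambda_k^s\lesssim n$. Apply Hölder's inequality to $Z_n+2\sum_k\Lambda_kZ_k$ to obtain
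$$\frac{\mathbb EZ(\mathcal C)}n\lesssim\Big(\sum_k\frac kn\Big(\frac{\|Z_k\|_{L^r}}k\Big)^r\Big)^{1/r}.\tag{10}$$

If $r>r_d$, then (7) bounds this by $O(n^{-1/r})$. If $r<r_d$ and $d\ne4$, it gives $O(n^{-1/r_d})$. If $r<2$ and $d=4$, use (8) with $1/q<1/r-1/2$ to get $O(\sqrt{\log n/n})$.

**Step 3: the case $r=2$, $d\le3$.** Fix $\psi\in\mathcal C$ and $\tau\in(0,1]$. Write $p_i=|p_i|\theta_i$ with $|\theta_i|=1$, and let $\ell_i$ be the tangent plane at $x_i$ with slope $p_i$. Scan the indices in increasing order of $|p_i|$. Select $i$ if
$$\psi(x_i)-\ell_j(x_i)>\tau|p_i|$$
for every previously selected $j$.

We claim that $O(\tau^{-(d+1)/2})$ indices are selected. Put $\kappa^2=\tau/5$ and $w_i=x_i+\theta_i$. Consider the sets
$$\{w:|w-w_i|\le\kappa,\ |\theta_i\cdot(w-w_i)|\le\kappa^2\}\subseteq3B.$$
Each has volume $\gtrsim\kappa^{d+1}$. Suppose that the sets of $i$ and of an earlier index $j$ meet, and let $\delta=|\theta_i-\theta_j|$. Then
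$$\theta_i\cdot(x_i-x_j)=\theta_i\cdot(w_i-w_j)-\tfrac12\delta^2\le2\kappa^2+\delta\kappa-\tfrac12\delta^2\le\tfrac52\kappa^2.$$
The same holds with $i$ and $j$ exchanged. Consequently,
$$\psi(x_i)-\ell_j(x_i)\le(p_i-p_j)\cdot(x_i-x_j)\le\tau|p_i|.$$
The sets of selected indices are thus disjoint, which proves the claim.

Each selected plane has the form $|p_j|(\theta_j\cdot x-t_j)$ with $|t_j|\le1$. Approximate $\theta_j\cdot x-t_j$ from below, within $\tau$ on $B$, by a member $g_j$ of a fixed family of $O(\tau^{-d-1})$ affine functions. Since $\psi\ge0$ on $B$,
$$0\le\psi(x_i)-\max_j|p_j|g_j^+(x_i)\le2\tau|p_i|.$$
Also $\psi(x_i)\le2|p_i|$, so every $|p_j|g_j^+$ has bounded $\|\cdot\|_2$ norm. Round its coefficient so that the error in this norm is at most $\tau$ divided by the number of planes. Given $g_j$, this needs only polynomially many choices in $1/\tau$. The $\|\cdot\|_2$ entropy of $\mathcal C$ is therefore
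$$H_2(\tau)\lesssim\tau^{-(d+1)/2}\log(e/\tau).$$
For $d\le2$, the entropy integral in (B3) converges and gives $\mathbb EZ(\mathcal C)\lesssim\sqrt n$.

For $d=3$, we also approximate each $\psi_L$, $L\le2\sqrt{2n}$, from below within $\tau L$ and take the maximum of the approximations. The error at $x_i$ is at most $2\tau(1+|p_i|)$. Hence $H_2(\tau)\lesssim\tau^{-3/2}\log n$. Use this bound for $\tau<(\log n)^{-2}$ and the previous one otherwise. The result is $\mathbb EZ(\mathcal C)\lesssim\sqrt n(\log\log n)^{3/2}$.

**Step 4: geometry of the layers when $r=d/2$, $d\ge4$.** The layers share a bounded amount of curvature, which will improve (10). Put
$$h=1/\log n,\qquad\Omega=\{1\le|y|\le2\},\qquad\Omega'=\{\tfrac12\le|y|\le4\}.$$
Below, $\gamma\ge2$ is a sufficiently large constant depending on $d$.

Let $F_L(y)=F(Ly)/L$. Concavity in $y$, applied along segments crossing the unit sphere, shows that
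$$2f_L(x)=\max_{y\in\Omega}\{x\cdot y-F_L(y)\}-\max_{|y|=1}\{x\cdot y-F_L(y)\}.\tag{11}$$
Thus a uniform approximation of $F_L$ on $\Omega$ gives one of $f_L$.

Let $\operatorname{MA}$ denote the Monge–Ampère measure of (B6), and put
$$v_L=\operatorname{MA}[F_L+|\cdot|](\Omega')=\operatorname{MA}[F+|\cdot|](L\Omega').$$
The sets $L\Omega'$ have bounded overlap and $F+|\cdot|$ is 2-Lipschitz. Hence $\sum_Lv_L\lesssim1$. Round $h^{-1/2}(v_L+h)$ up to a number $V_L$ of the form $2^j\sqrt h$. Then
$$\sum_LV_L\lesssim\sqrt{\log n}.\tag{12}$$
Let $\mathcal S_{k,V}\subseteq\mathcal S_k$ consist of zero and all layers, of all $\psi\in\mathcal C$, with $k_L=k$ and $V_L=V$. We now describe such a layer by smooth functions on cubes of total volume $O(V)$.

Take a maximal $\sqrt h$-separated set of points $y_a\in\Omega$. Let $U_a$ and $U_a'$ be the balls about $y_a$ of radii $\sqrt h$ and $(2+\sqrt d)\sqrt h$. The $U_a$ cover $\Omega$. The $U_a'$ lie in $\Omega'$ and have bounded overlap. With $\theta_a=y_a/|y_a|$, define
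$$G_a=I-(1-h)\theta_a\theta_a^\top,\qquad M_a(w)=\min_y\{F_L(y)+\tfrac12|G_a^{1/2}y-w|^2\}.$$

This is a Moreau envelope after a linear change of variables. Its gradient is 1-Lipschitz and bounded by $h^{-1/2}$, and $|M_a(0)|\le h^{-1}$. The minimizer is an $h^{-1/2}$-Lipschitz function of $w$. It equals $y$ exactly when
$$w\in\Gamma_a(y):=G_a^{1/2}y+G_a^{-1/2}\partial F_L(y).$$
In a fixed grid of side $h$, mark the cubes that meet $\Gamma_a(U_a)$. They lie in $\Gamma_a(U_a')$, whose volume is
$$h^{-1/2}\operatorname{MA}[F_L+\tfrac12y^\top G_ay](U_a').$$

On $U_a'$ we have $|y/|y|-\theta_a|\lesssim\sqrt h$. Hence $G_a$ is at most a constant multiple of the Hessian of $|y|+h|y|^2/2$ there. By (B6), the marked cubes for all $a$ have total volume
$$\lesssim h^{-1/2}\operatorname{MA}\big[F_L+|\cdot|+\tfrac h2|\cdot|^2\big](\Omega')\lesssim h^{-1/2}(v_L+h)\le V.$$
The middle inequality holds because the measure is a polynomial in $h$ with nonnegative coefficients, equal to $v_L$ at $0$ and bounded at $1$.

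There are therefore $K\lesssim Vh^{-d}$ marked cubes. All lie within $O(h^{-1/2})$ of the origin, so there are at most $\exp(h^{-\gamma})$ possible markings. For $y\in U_a$,
$$F_L(y)=\max_w\{M_a(w)-\tfrac12|G_a^{1/2}y-w|^2\},$$
and the maximum is attained on a marked cube. By (11), two layers with the same marking, whose envelopes differ by at most $\tau$ on the marked cubes, also differ by at most $\tau$.

On a cube with corner $w_0$, an envelope equals an affine function plus $h^2g((w-w_0)/h)$. The affine coefficients are polynomially bounded in $1/h$. The function $g$ has a 1-Lipschitz gradient, with $g(0)=0$ and $\nabla g(0)=0$. By (B4), each cube has entropy $O(h^d\tau^{-d/2}+\log(e/(h\tau)))$. Thus $\mathcal S_{k,V}$ has uniform entropy
$$H(\tau)\lesssim V\tau^{-d/2}+h^{-\gamma}.\tag{13}$$

**Step 5: conclusion for $d\ge5$.** Let $k\ge k_0=h^{-\gamma'}$, with $\gamma'$ sufficiently large. Use (13) in (5) with $\tau_0=(V/k)^{2/d}$. Since $V\ge\sqrt h$ and $1/s=1-2/d>1/2$,
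$$\mathbb EZ(\mathcal S_{k,V})\lesssim V^{1/r}k^{1/s}+h^{-\gamma}\sqrt k\lesssim V^{1/r}k^{1/s}.$$
There are $O(\log^2n)$ pairs $(k,V)$, and the concentration scale is $O(\sqrt k)$. Hence
$$U=\max_{k\ge k_0,\,V}\frac{Z(\mathcal S_{k,V})}{V^{1/r}k^{1/s}}$$
has bounded expectation. By Hölder's inequality, (9) and (12), the layers with $k_L\ge k_0$ contribute at most
$$\frac{2U}n\sum_LLk_L^{1/s}V_L^{1/r}\lesssim U\,n^{-1/r}(\log n)^{1/(2r)}\tag{14}$$
to $Z(\mathcal C)/n$. The argument for (10) bounds the expected contribution of $\psi_1$ and the remaining layers by $O((\log k_0/n)^{1/r})$, which is smaller. Since $2r=d$, this is the required bound.

**Step 6: conclusion for $d=4$.** We refine (13) for $\tau\ge1/n$. Put $b=\lceil\log(1/h)\rceil$ and $I=\lceil\log n\rceil$.

Multiply each of the $K$ functions $g$ by a fixed cutoff equal to one on the unit cube, and expand $h^2g$ as in (B7). Across all cubes, level $i$ has $O(Vh^{-4}16^i)$ coefficients, each of size $O(h^24^{-i})$. The squares of all coefficients sum to $O(V)$.

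For $i\le I$, let $a_i$ be the smallest positive multiple of $h$ such that the squares at level $i$ sum to at most $a_iV$. Then $\sum_ia_i\lesssim1$. Specifying the sequence $(a_i)$, the marking and the affine parts costs entropy at most $h^{-\gamma}$.

Fix these data. At precision $\tau_j=h^24^{-j}$, discard all levels $i\ge j$. Round the coefficients at level $j-l$ toward zero, to multiples of $\tau_j/l^2$. The total uniform error is $O(\tau_j)$.

The resulting integer vector at level $j-l$ has at most $N$ coordinates and squared norm at most $R$, where
$$N\asymp V\tau_j^{-2}16^{-l},\qquad R=a_{j-l}Vl^4\tau_j^{-2}.$$
Its $\ell^1$ norm is also at most $R$. The logarithm of the number of such vectors is
$$\lesssim\min\{R\log(e+N/R),\ N\log(e+R/N)\}.$$
Use the first expression for $l\le b$, noting that $N/R\lesssim1/h$. Use the second for $l>b$. For a fixed sequence $(a_i)$, this gives
$$H(O(\tau_j))\lesssim h^{-\gamma}+V\tau_j^{-2}\Big(h+b^5\sum_{l=1}^{\min(b,j)}a_{j-l}\Big).$$
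Cauchy–Schwarz over $j\le I$ bounds the entropy integral over $[1/n,h^\gamma]$ by $O(b^3\sqrt{V\log n})$.

To allow the sequence $(a_i)$ to vary, first chain the whole class down to precision $h^\gamma$ using (B4). This costs $O(b\sqrt k)$. Split the remainders according to their net point and their sequence $(a_i)$. There are $\exp(O(h^{-2\gamma}))$ resulting classes, each of Euclidean radius $O(h^\gamma\sqrt k)$. By concentration, the expected maximum over these classes exceeds their largest expected supremum by $O(\sqrt k)$. Applying the chaining argument of (5) to each class with $\tau_0=1/n$, we obtain
$$\mathbb EZ(\mathcal S_{k,V})\lesssim b^3\sqrt{kV\log n}.$$

Concentration again allows the maximum over $(k,V)$. Calculation (14), now applied to all layers, gives
$$\mathbb EZ(\mathcal C)/n\lesssim b^3(\log n)^{3/4}n^{-1/2}.$$
The term $\psi_1$ is covered by (8). □

### A.6. Proof of Proposition 3

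**Step 1: the rate $n^{-1/r}$.** Give mass $1/n$ to $(-1,0,\dots,0)$ and the remaining mass to the origin. With probability at least $1/4$, the sample defining $\hat P$ misses the rare atom. On that event, $D_r(\mu;\hat P)^r$ equals the mass that $\mu$ gives to the atom. This mass is independent of $\hat P$ and has mean $1/n$.

**Step 2: smooth test functions.** Let $\lambda$ be uniform on a fixed cube in the interior of $B/4$. Let $\mathcal G$ consist of the smooth functions $g$ supported in $B/4$, with $\lambda(g)=0$ and all derivatives of order at most two bounded by one. We claim that the empirical measure of $N\ge2$ draws satisfies
$$\mathbb E\sup_{g\in\mathcal G}\hat\lambda(g)\gtrsim\omega_d(N).\tag{15}$$

Identify the cube with the unit torus, and put $\eta=\hat\lambda-\lambda$. Let $Z$ be the supremum of $\eta(g)$ over smooth periodic functions whose second partial derivatives are bounded by one. After its mean is subtracted, such a function has bounded values and gradient. Multiplying it by a fixed cutoff equal to one on the cube, and by a small constant, gives a member of $\mathcal G$. It thus suffices to bound $\mathbb EZ$ from below.

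The Hahn–Banach and Riesz theorems give measures $\eta_{ab}$, with total variations summing to at most $Z$, such that $\eta=\sum_{a,b}\partial_a\partial_b\eta_{ab}$. Put $t=N^{-2/d}$ and
$$G(x)=\sum_{k\in\mathbb Z^d\setminus\{0\}}|k|^{-2}e^{-t|k|^2}e^{2\pi ik\cdot x},\qquad v=G*\eta.$$
Up to a constant, $v$ is the sum of the multipliers $k_ak_b/|k|^2$ applied to heat convolutions of the $\eta_{ab}$. By (B8),
$$\alpha\,\lambda(|v|>\alpha)\lesssim Z\qquad(\alpha>0).\tag{16}$$

Summing the Fourier coefficients gives $\|G\|_{L^2}^2/N\asymp\omega_d(N)^2$ and $\|G\|_\infty/N\lesssim\omega_d(N)$. At each point, $v$ is an average of $N$ independent centered values of $G$. Thus $\mathbb Ev^2\asymp\omega_d(N)^2$ and $\mathbb Ev^4\lesssim\omega_d(N)^4$. By the Paley–Zygmund inequality, $|v|\gtrsim\omega_d(N)$ with probability bounded away from zero. Taking expectations in (16) proves (15).

**Step 3: the rate $\omega_d(n)$.** Suppose that $\varphi$ is convex and differentiable, with $\nabla\varphi\le0$ on the support of $\mu$. The tangent inequality and Lemma 1(a) give
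$$\mu(\varphi)-\nu(\varphi)\le\|\nabla\varphi\|_{L^s(\mu)}D_r(\mu;\nu).\tag{17}$$

Take $P=\lambda$ and $\varphi(x)=|x|^2/2-\sum_ax_a+cg(x)$, with $c>0$ small and $g\in\mathcal G$. This function is convex and has a bounded negative gradient on $B/4$. Choose $g$, using only $\hat P$, to attain at least half of $\sup_{\mathcal G}(-\hat P(g))$.

The deterministic part of $\varphi$ has expected gap zero, and $\mathbb E\mu(g)=0$. Since $\mathcal G=-\mathcal G$, equations (15) and (17) give the lower bound $\omega_d(n)$.

**Step 4: the case $r=d/2$, $d\ge4$.** Put $J=\lfloor\frac12\log_2n\rfloor$ and $h=1/J$. For $x=(x',x_d)$, define
$$t(x)=\tfrac12|x'|^2-x_d,\qquad\Phi(x)=h\,2^{t(x)/(sh)}.$$
The function $\Phi$ is convex.

For each $l=0,\dots,J-1$, choose $K\asymp h^{-(d-1)/2}$ centers $a$ with $t(a)=(l+\frac12)h$, where $a'$ ranges over a grid of mesh $\sqrt h$ in $[-2,-1]^{d-1}$. Define affine maps
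$$A_a(z)=a+\big(\sqrt h\,z',\ \sqrt h\,a'\cdot z'-hz_d\big).$$
Then $t(A_a(z))=t(a)+h(|z'|^2/2+z_d)$, so the ellipsoids $A_a(B/4)$ are disjoint. Moreover,
$$\Phi\circ A_a=h2^{l/s}\Phi_0,$$
where $\Phi_0$ is a fixed smooth function with positive definite Hessian.

Let $P$ be the mixture of the laws $(A_a)_\#\lambda$, with weights $m_l\asymp2^{-l}/K$. Its support lies in a ball of constant radius, so rescaling it into $B$ costs only a constant. For $g_a\in\mathcal G$ and small $c>0$, put
$$\varphi=\Phi+c\sum_{l,a}h2^{l/s}\,g_a\circ A_a^{-1}.$$
This function is convex. The linear part of $A_a^{-1}$ has norm $O(1/h)$. Hence, on the ellipsoids of layer $l$, we have $\nabla\varphi\le0$ and $|\nabla\varphi|\lesssim2^{l/s}$. It follows that
$$\mathbb E\,\mu(|\nabla\varphi|^s)\lesssim J.$$

Choose each $g_a$ as in Step 3, using the observations of $\hat P$ in its ellipsoid. Their number is binomial with mean $nm_l\ge n^{1/3}$. Conditioning on this number and using (15), we find
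$$\mathbb E[\mu(\varphi)-\hat P(\varphi)]\gtrsim\sum_lKh2^{l/s}m_l\,\omega_d(nm_l)\asymp Jh^{1/d}\omega_d(n).$$
Here we used $\omega_d(nm_l)\asymp m_l^{-2/d}\omega_d(n)$ and $1/s=1-2/d$. Take expectations in (17) and apply Hölder's inequality. Dividing by $J^{1/s}$ leaves $J^{1/d}\omega_d(n)\asymp\rho(n)$. □

### A.7. Proof of Theorem 1

The lower bound is Proposition 3. Since $C_1\le C_{3/2}$ and the two orders have the same claimed bound, assume $r>1$.

Let $(X_i)$ and $(Y_i)$ be the two samples. By Lemma 2, $C_r(\hat P';\hat P)$ is at most
$$\frac rn\sup_\psi\sum_i(\psi(X_i)-\psi(Y_i)),$$
where $\psi$ satisfies the slope bound in that lemma. This class is unchanged when $X_i$ and $Y_i$ are exchanged. Inserting independent signs $\sigma_i$ therefore leaves the law of the supremum unchanged.

Normalize $\min_B\psi=0$ and condition on the samples. Two applications of Proposition 2 bound the conditional mean of the signed expression by $O(\bar\rho(n))$. Also,
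$$|\psi(X_i)-\psi(Y_i)|\le2\max(|p_i|,|p_i'|).$$
The vector of these differences has Euclidean norm $O(n^{\max(1/2,1/s)})$. Concentration now gives (2) for two samples. Lemma 1(d), applied conditionally on one sample, gives the two one-sample versions. Finally, use $D_r\le C_r$ and $n^{-1/\max(2,r)}\lesssim\rho(n)$. □

### A.8. Proof of Theorem 2

Apply Markov's inequality to (2) with $m=r+\log(2/\beta)$. With probability at least $1-\beta$,
$$\max\{C_r(P;\hat P),\,C_r(\hat P;P)\}<\epsilon_n(\beta).\tag{18}$$
The second term supplies $Q^-$, which is supported on $B$.

For the first term, choose $X\sim P$ and $Y\sim\hat P$ with $\|X-\mathbb E[Y|X]\|_{L^r}<\epsilon_n(\beta)$. Following Alfonsi et al. (2020), let $Q^+$ be the law of
$$Y+X-\mathbb E[Y|X].$$
This vector lies in $3B$ and has conditional mean $X$. Hence $P\le_{cx}Q^+$, and the coupling with $Y$ puts $Q^+$ in the ball. This proves (a).

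For (b), suppose that (3) holds with radius $\epsilon$. The set $\mathcal P(\epsilon)$ is convex and weakly compact. Apply the minimax theorem to $Q(\varphi)-P(\varphi)$ over $\mathcal P(\epsilon)\times\mathcal L$. It yields a single $Q\in\mathcal P(\epsilon)$ with $P\le_{cx}Q$. Lemma 1(b) then gives $D_r(P;\hat P)\le\epsilon$.

For the law in Proposition 3, the variable $D_r(P;\hat P)^r$ has mean $\gtrsim\rho(n)^r$. By (2), its second moment is $\lesssim\rho(n)^{2r}$. The Paley–Zygmund inequality completes the proof. □

### A.9. Proof of Corollary 1

For (a), take $Q^+$ in the first ball and $Q_0^-$ in the second. A nondecreasing concave function of concave functions is concave. Therefore
$$f(\boldsymbol x,\cdot)_\#P\succeq_{(2)}f(\boldsymbol x,\cdot)_\#Q^+\succeq_{(2)}(f_0)_\#Q_0^-\succeq_{(2)}(f_0)_\#P_0.$$

For (b), work on the event (18). By Lemma 1(b) and (e), the empirical and true distances from dominance differ by at most $2L\epsilon_n(\beta)$, simultaneously for all $\boldsymbol x$. □

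## Appendix B: Published Results Used in the Proofs

**(B1) Couplings** (Strassen 1965; Müller and Stoyan 2002). For integrable laws, $\mu\le_{cx}\nu$ if and only if some coupling satisfies $\mathbb E[Y|X]=X$. Likewise, $\mu\succeq_{(2)}\nu$ if and only if some coupling satisfies $\mathbb E[Y|X]\le X$.

**(B2) Semi-discrete transport** (Brenier 1991). Given distinct points $x_i$ and positive masses $m_i$ summing to one, there are numbers $c_i$ such that the gradient of $\max_i(x_i\cdot y-c_i)$ sends the uniform law on $B$ to $\sum_im_i\delta_{x_i}$.

**(B3) Chaining and concentration** (Talagrand 2014, Chapter 2; Ledoux 2001). Let $\mathcal S\subset\mathbb R^n$ be bounded and $Z=\sup_{v\in\mathcal S}\sigma\cdot v$. A sequence of increasing partitions is *admissible* if it has one cell at level zero and at most $2^{2^j}$ cells at level $j$. Up to absolute constants, $\mathbb EZ$ is bounded by each of
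$$\int_0^\infty\sqrt{H(\tau)}\,d\tau\qquad\text{and}\qquad\sup_v\sum_j2^{j/2}\Delta_j(v).$$
Here $H$ is the Euclidean entropy, and $\Delta_j(v)$ is the Euclidean diameter of the cell of $v$ in any admissible sequence. Moreover, for $m\ge1$,
$$\|Z-\mathbb EZ\|_{L^m}\lesssim\sqrt m\sup_{v\in\mathcal S}|v|.$$

**(B4) Entropy.** The class $\mathcal L$, restricted to $B$, has uniform entropy $O(\tau^{-d/2})$ (Bronshtein 1976). So does a bounded subset of $C^{1,1}([0,1]^d)$ (Kolmogorov and Tikhomirov 1959). The unit ball of $W^{2,2}$ on a four-dimensional cube has $L^q$ entropy $O(\tau^{-2})$ for each finite $q$ (Birman and Solomyak 1967).

**(B5) Ellipsoid theorem for a second norm** (Talagrand 2014, Section 4.1). Suppose that the unit ball of a Hilbert space has entropy $O(\tau^{-2})$ in another norm. Then it has admissible partitions whose diameters in that norm satisfy $\sup_v\sum_j2^j\Delta_j(v)^2=O(1)$.

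**(B6) Monge–Ampère measures** (Figalli 2017; Colesanti and Hug 2000). For a convex function $F$ on an open convex set, $\operatorname{MA}[F](U)=\operatorname{vol}\partial F(U)$ defines a Borel measure. It is local and homogeneous of degree $d$ in $F$, and it does not decrease when a convex function is added. For compact $U$, the quantity $\operatorname{MA}[F+h|\cdot|^2/2](U)$ is a polynomial in $h\ge0$ with nonnegative coefficients.

**(B7) Wavelets** (Meyer 1992). Use sufficiently smooth compactly supported wavelets on $\mathbb R^4$, normalized in the uniform norm. A function of bounded $C^{1,1}$ norm supported in a fixed cube has $O(16^i)$ possible nonzero coefficients at level $i$, each of size $O(4^{-i})$. The sum of all squared coefficients is at most a constant times the squared $W^{2,2}$ norm. The uniform norm of one level is at most a constant times its largest absolute coefficient.

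**(B8) Weak type** (Calderón and Zygmund 1954). On the torus, the Fourier multipliers $k_ak_b/|k|^2$, set to zero at $k=0$, are bounded from $L^1$ to weak $L^1$.
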